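# Limits to Discovering Agents with Structural Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal agent discovery treats each decision rule as the output of a structural equation without self-loops, and assumes that agents stay in equilibrium under every mechanism intervention. We show that, for exact Nash equilibrium, these requirements already conflict for three agents with two actions each, whatever edges the model may use. We then measure the conflict exactly. In normal-form games, a decision with $k+1$ actions and $d$ opponents needs $\binom{d}{\min(k,\lfloor d/2\rfloor)}$ hidden states, and this many suffice. The lower bound holds on an open set of payoffs. Hidden state does not rescue the discovery algorithm. For simultaneous-move games with large enough domains, under a connectivity condition and a weak tie-breaking condition, the algorithm can succeed on a model with countably many states exactly when influence between agents is acyclic.

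## 1. Introduction

Does a rational agent have a structural equation? Kenton et al. (2022) build their method for discovering agents on a positive answer. In their *mechanised structural causal models* (SCMs), each decision rule is a function of the other mechanisms: the laws of the environment, the utility functions and the other decision rules. They prove that the graph of these functions reveals the agents and their goals, under assumptions that include equilibrium play after every mechanism intervention.

This leaves open which games have such a model. Best responses are not unique, but one might expect careful tie-breaking to settle that. We show that often no tie-breaking works, and that the ways of breaking ties that do work can mislead the algorithm. All our results concern exact Nash equilibrium. Write

$$\beta(k,d)=\binom{d}{\min(k,\lfloor d/2\rfloor)}.$$

Our first contribution is a lower bound (Theorem 1). On an open set of normal-form games, the equation of a decision with $k+1$ actions and $d\ge2$ opponents must return $\beta(k,d)$ different rules on a single input. It therefore needs an extra, hidden input with that many states. For $k\ge\lfloor d/2\rfloor$ this is $d-\frac12\log_2d-O(1)$ bits, almost enough to list the opponents that were intervened on.

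Our second contribution is a matching upper bound for every causal game with one decision per agent (Theorem 2). Together the bounds determine the hidden state needed at each node of every undirected graphical game. In particular, a normal-form game graph has a mechanised SCM of rational play exactly when it has at most two agents.

Our third contribution locates the limit of the discovery algorithm in simultaneous-move games (Theorem 3). Under the conditions of Sections 3.1 and 3.4, whenever influence between agents is cyclic, every model with countably many hidden states makes the algorithm merge two agents. This applies to the actor–critic graph analysed by Kenton et al.

### 1.1 Example

A mouse goes left or right, and each side has cheese and a cat. The mouse gets utility 1 if the cat on its chosen side naps, and 0 otherwise. A napping cat gets 0. Staying awake costs a cat 1, and earns it 3 if the mouse comes to its side. All three animals choose simultaneously. Let $p$ be the probability that the mouse goes left.

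First sedate the right cat, fixing its decision rule to "nap". If the left cat stayed awake with positive probability, the mouse would always go right, and staying awake would be a mistake. So in every equilibrium the left cat naps. Napping is optimal only if $3p-1\le0$, so $p\le1/3$.

Now sedate the left cat instead. By symmetry the right cat naps, and $p\ge2/3$.

In both experiments the utility functions are the same and both cats nap. Every mechanism other than the mouse's has the same value, yet the mouse's rule differs. No function of the other mechanisms describes this mouse. Its behaviour depends on which cat *could* wake up, and no mechanism variable records that.

### 1.2 Other Accounts of Equilibrium in Causal Models

Earlier work handles equilibrium in several ways.

- *Functions.* Kenton et al. (2022) break ties by a fixed order and assume a unique solution under every intervention. Jørgensen et al. (2026) also use functions without self-loops, but allow several solutions.
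- *Relations.* Hammond et al. (2023) use set-valued rationality relations, on the grounds that agents can be indifferent.
- *Selection.* Dadgostari and Nazemi (2026) work with cyclic SCMs that are uniquely solvable or come with a declared equilibrium selection.
- *Constraints.* Blom et al. (2019) show that SCMs cannot capture the equilibria of some chemical systems. They introduce constraints that are active only under specified interventions.

The last of these is the closest impossibility result we know in causality. Our results show that rational play alone produces such an obstruction, and they give its exact size. They also quantify the gap between the first two approaches: a relation may need $\beta(k,d)$ values per input where a function has one.

### 1.3 What Do We Ask of a Model?

We ask only that every mechanism intervention leave *at least one* solution that is a Nash equilibrium. Equations may be discontinuous and may read every other mechanism, including other agents' utilities. Our impossibility results therefore also cover stronger demands, such as unique solutions or subgame perfection.

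Like Hammond et al., we let a mechanism be any conditional distribution. Kenton et al. require only that all deterministic mechanisms be available (their Assumption 5). The example above uses only deterministic interventions, so it applies to their setting unchanged.

### 1.4 Outline

Section 2 fixes notation and Section 3 proves the three theorems. Section 4 gives examples, including some that fall outside our assumptions. Section 5 discusses consequences.

## 2. Background

A *game graph* is a finite DAG of chance, decision and utility nodes. Each decision and each utility belongs to exactly one agent. Each node has a finite domain with at least two outcomes, which are real numbers for utility nodes.

A *mechanism* $m_V$ is a conditional distribution of $V$ given its parents, and is the value of a mechanism variable $\tilde V$. The mechanisms of a decision $D$ are called *rules*. They form a polytope of dimension

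$$k_D=|\mathrm{dom}(\mathrm{Pa}^D)|\,(|\mathrm{dom}(D)|-1).$$

A *setting* $m$ assigns a mechanism to every node. An agent's payoff is the expected sum of its utilities, which is affine in each mechanism separately.

For a set $S$ of decisions, a setting is an *$S$-equilibrium* if no agent can raise its payoff by jointly changing the rules of its decisions in $S$. An *experiment* chooses a set $S$ of *free* decisions and fixes all other mechanisms. Its equilibria are the $S$-equilibria that agree with the fixed mechanisms.

Let $\mathbf U^D$ be the utilities of $D$'s owner that descend from $D$. We say that $D$ *relies on* $V\neq D$ if a new parent of $V$ would be d-connected to $\mathbf U^D$ given $D$ and its parents. This is s-reachability, and we use its soundness (Koller and Milch, 2003; for non-decision nodes see Hammond et al., 2023):

> Suppose $D$ does not rely on $V$, and two settings differ only at $V$. Then they give $\mathbf U^D$ the same conditional distribution, given any outcome of $D$ and its parents that has positive probability under both.

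The *relevance graph* has an edge $D\to E$ between decisions when $E$ relies on $D$. Let $d_D$ be the number of children of $D$ within its own strongly connected component of this graph.

A game graph is *simultaneous* if no decision has a parent. In that case $E$ relies on $D$ exactly when $D$ is an ancestor of a node in $\mathbf U^E$. It is in *normal form* if, in addition, it has no chance nodes and each agent has one decision and one utility, whose parents are exactly the decisions.

We also use two classical results.

- **Helly's theorem.** If finitely many convex sets in $\mathbb R^k$ have empty intersection, then so do some $k+1$ or fewer of them.
- **The LYM inequality** (Lubell, 1966). An antichain $\mathcal A$ of subsets of $[d]=\{1,\dots,d\}$ satisfies $\sum_{B\in\mathcal A}\binom d{|B|}^{-1}\le1$. So if its members have size at most $k$, then $|\mathcal A|\le\beta(k,d)$.

## 3. Limits on Discovering Agents

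### 3.1 Mechanised SCMs with Hidden State

To measure how far a game is from having a mechanised SCM, we give each equation one extra input.

**Definition 1.** A *model* of a game graph gives each decision $D$ a nonempty set $H_D$ of hidden states and an equation

$$m_D=f_D(m_{-D},h_D),\qquad h_D\in H_D.$$

Each $h_D$ has its own equation, which may read the whole setting and is never intervened on. Non-decision mechanisms have constant equations. A *solution* of an experiment agrees with the fixed mechanisms and satisfies the equations of the hidden variables and the free decisions. The model is *rational* if every experiment has a solution that is an equilibrium.

When every $H_D$ is a singleton, the model is a mechanised SCM. If it is also rational, then $f_D$ always returns a best response, as the experiments with $S=\{D\}$ show. Taking the non-decision equations to be constant costs nothing in our lower bounds, since experiments override them.

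To transfer payoff tables to general graphs, we need enough room in the intermediate nodes.

**Definition 2.** A simultaneous game graph with $N$ joint actions is *wide* if every non-decision node that has children has at least $2N$ outcomes.

Normal-form graphs are automatically wide. So are graphical games, in which every edge runs from a decision to a utility.

**Lemma 1 (Programming payoffs).** *Fix a wide simultaneous game graph and $M>0$. There are constants $c_U$ and $\lambda>0$ with the following property. For each utility $U$, let $g_U$ be a function of the actions of its decision ancestors, with $|g_U|\le M$. Then some choice of non-decision mechanisms gives*

$$\mathbb E[U\mid a]=c_U+\lambda g_U(a)$$

*for every $U$ and every joint action $a$. Only $m_U$ depends on $g_U$. If $g_U=0$, then $U$ has mean $c_U$ given any outcome of its parents.*

*Proof.* Choose $c_U\notin\mathrm{dom}(U)$ with at least $N$ outcomes on each side, or at least one on each side if $U$ is childless. Choose $\lambda$ so that $\lambda M$ is less than the distance from $c_U$ to $\mathrm{dom}(U)$ for all $U$.

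For each non-decision node with children, assign disjoint pairs of outcomes to the joint actions $b$ of its decision ancestors. For a utility, let each pair lie on opposite sides of $c_U$. A childless utility uses one such pair for all $b$, and childless chance nodes are arbitrary.

Each node decodes $b$ from its parents, using a default value if decoding fails, and outputs a member of the pair for $b$. A utility chooses within the pair so as to have mean $c_U+\lambda g_U(b)$. By induction along a topological order, decoding is correct with probability one. ∎

The constants do not affect best responses, so we treat the $g_U$ as the utilities.

### 3.2 How Much Hidden State Is Necessary

In the mouse example, two experiments agreed everywhere except at one decision. We now construct $\beta(k,d)$ such experiments, and remove the example's reliance on a tie in the payoff table.

**Theorem 1 (Lower bound).** *Consider a normal-form graph with a decision $D$ that has $k+1$ actions, and $d\ge2$ other decisions. There is a nonempty open set of payoff tables, each of which admits $\beta(k,d)$ experiments such that:*

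1. *all equilibria of all these experiments agree on every mechanism except $m_D$;*
2. *equilibria of different experiments never agree on $m_D$.*

*Consequently, every rational model has $|H_D|\ge\beta(k,d)$.*

*Proof.* We build one table, solve its experiments, and then perturb it. Let $r=\min(k,\lfloor d/2\rfloor)$, and call the other decisions $E_1,\dots,E_d$.

**Payoffs.** For each $r$-element set $T\subseteq[d]$, let $P_T(z)=\prod_{j\in T}(z-j)$. The monic real polynomials of degree $r$ form an affine space of dimension $r$. Choose a simplex in this space, with vertices $Q_0,\dots,Q_r$, that contains every $P_T$ in its interior. For a distribution $p$ on $\{0,\dots,r\}$, write $Q_p=\sum_ap_aQ_a$. Each $T$ has a unique $p_T$ with $Q_{p_T}=P_T$. These distributions are distinct and have full support.

Label $r+1$ actions of $D$ by $a\in\{0,\dots,r\}$, and two actions of each $E_j$ by $e_j=\pm1$. Put

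$$\phi_j=e_jQ_a(j),$$

with $\phi_j=0$ if either action is unlabelled. The owner of $E_j$ receives $\phi_j$, and the owner of $D$ receives $-\sum_j\phi_j$. An agent who plays an unlabelled action also pays a penalty, large enough to make that action strictly dominated. We may therefore describe the rule of $D$ by $p$, and the rule of $E_j$ by $y_j=\mathbb E[e_j]$.

**Experiments.** Experiment $T$ fixes $y_j=0$ for $j\notin T$ and leaves the remaining decisions free. In equilibrium, each free $E_j$ earns $|Q_p(j)|$, so $D$ earns $-\sum_{j\in T}|Q_p(j)|$. But $D$ can earn 0 by playing $p_T$. Hence $Q_p$ vanishes on $T$, and $p=p_T$.

Let $\Psi_a(y)$ be the gain to $D$ from playing $a$ instead of 0:

$$\Psi_a(y)=-\sum_{j=1}^d y_j\,(Q_a-Q_0)(j),\qquad a=1,\dots,r.$$

Since $p_T$ has full support, $\Psi(y)=0$. The differences $Q_a-Q_0$ are a basis of the polynomials of degree below $r$. By interpolation, the $r$ columns of $\Psi$ indexed by $T$ form an invertible matrix, so $y=0$. Thus $(p_T,0)$ is the unique equilibrium of experiment $T$. Both claims follow for this table.

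**Perturbation.** For a nearby table, define $\Psi$ by the same payoff differences. It is a polynomial map whose coefficients depend linearly on the table. For sufficiently small perturbations, the following hold.

- Unlabelled actions remain strictly dominated.
- By the implicit function theorem, $\Psi$ has a zero $y^*\in(-1,1)^d$ that tends to 0 with the perturbation.
- For every $T$ and every fixed $y_{-T}$ in the cube, the map $y_T\mapsto\Psi(y)$ is injective on $[-1,1]^T$. Indeed, it is an invertible linear map plus a map with arbitrarily small Lipschitz constant.

Let experiment $T$ now fix $y_j=y_j^*$ for $j\notin T$. Limits of equilibria are equilibria, and the unperturbed equilibrium is unique. By compactness, every equilibrium therefore has $p$ close to $p_T$ when the perturbation is small. This gives claim 2. It also shows that $p$ has full support, so $\Psi(y)=0=\Psi(y^*)$. Injectivity gives $y=y^*$, which is claim 1.

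**Counting.** By Lemma 1, each table can be realised by utility mechanisms. In a rational model, $f_D(m_{-D},\cdot)$ must then take $\binom dr=\beta(k,d)$ different values at one input $m_{-D}$. ∎

The proof never uses the equation for $h_D$, so the bound holds even if the hidden state is set by someone who knows the experiment.

Exogenous noise in the equations does not help either. Each value of the noise can serve at most $|H_D|$ of these experiments. One of them therefore has an equilibrium solution with probability at most $|H_D|/\beta(k,d)$.

### 3.3 How Much Hidden State Is Sufficient

The upper bound allows observations and sequential moves. The idea is to prefer equilibria in which as many as possible of the *fixed* rules also happen to be optimal.

**Theorem 2 (Upper bound).**

1. *Every game graph with one decision per agent has a rational model with $|H_D|\le\beta(k_D,d_D)$ for all $D$.*
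2. *Every game graph with $n$ decisions, in which every experiment has an equilibrium, has a rational model with $|H_D|\le\binom{n-1}{\lfloor(n-1)/2\rfloor}$ for all $D$.*

*Proof.* Fix an ordering of the real coordinates of all mechanisms, and compare points lexicographically. Every nonempty compact set has a least point, and the points strictly below a given point form a convex set.

**Lists.** It suffices to find nonempty lists of rules $F_D(m_{-D})$, of at most the stated length, such that every experiment has an equilibrium with $m_D\in F_D(m_{-D})$ for all free $D$. Given such lists, let $f_D(m_{-D},h)$ be the $h$-th entry, padding short lists by repetition. Let $h_D$ be the first position of $m_D$ in its list, or 1 if it is absent. These equations form a rational model.

**Local payoffs.** We begin with part 1. For a decision $E$, let $v_E(m)$ be the expected sum of $\mathbf U^E$ after replacing $m_V$ by the uniform mechanism for every $V\ne E$ on which $E$ does not rely. Call $E$ *content* if its rule maximises $v_E$ given the other mechanisms.

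A content decision plays a best response. To see this, make the replacements one at a time. Every outcome of $\mathrm{Pa}^E$ with positive probability keeps positive probability. By soundness, applied with a fully mixed rule for $E$, the conditional value of each action at that outcome is unchanged. A maximiser of $v_E$ therefore uses only optimal actions at every outcome that can occur under $m$.

**Witnesses.** Fix a strongly connected component $C$ of the relevance graph. Fix also the mechanisms outside $C$ on which its members rely. For a profile $x$ of rules on $C$, let $\Gamma(x)\subseteq C$ be the set of content decisions.

For $S\subseteq C$ and rules $y$ on $C\setminus S$, consider the profiles $x$ that extend $y$ and have $S\subseteq\Gamma(x)$. At least one exists by the usual Kakutani argument, since the rule sets are compact and convex and each $v_E$ is continuous and affine in $E$'s rule. Among these profiles, maximise $|\Gamma(x)|$ and then take the least maximiser. This is possible because being content is a closed condition. Call the result the *witness* of $(S,y)$.

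Let $F_D$ list the rules $p$ such that $(p,x_{-D})$ is the witness of some $(S,y)$ with $D\in S$. Taking $S=\{D\}$ shows that the list is nonempty.

Given an experiment, visit the components in topological order and assign each its witness. Later choices do not affect which earlier decisions are content. The result is an equilibrium in which every free rule is on its list. It remains to bound the lengths of the lists.

**Maximality.** Fix $x_{-D}$, and write $k=k_D$ and $d=d_D$. Let $K$ be the set of rules $p$ for which $D$ is content at $(p,x_{-D})$. Index by $j\in[d]$ the decisions in $C$ that rely on $D$, and let $K_j\subseteq K$ be the set where decision $j$ is content. These sets are compact and convex, because they are defined by affine inequalities in $p$. Whether any other member of $C$ is content does not depend on $p$. Put

$$\tau(p)=\{j:p\in K_j\},\qquad K_B=K\cap\bigcap_{j\in B}K_j.$$

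Let $p$ be listed, as the witness of $(S,y)$. If $q\in K_{\tau(p)}$, then $(q,x_{-D})$ is also a candidate for $(S,y)$, and every decision content at $p$ is content at $q$. The choice of witness therefore gives two facts:

- no $q\in K$ has $\tau(q)\supsetneq\tau(p)$;
- $p$ is the least point of $K_{\tau(p)}$.

**Dimension.** For each listed $p$, we find $B(p)\subseteq\tau(p)$ of size $\min(k,|\tau(p)|)$ such that $p$ is the least point of $K_{B(p)}$. If $|\tau(p)|\le k$, take $B(p)=\tau(p)$.

Otherwise, let $L$ be the convex set of points of $K$ strictly below $p$. The sets $L$ and $K_j$, for $j\in\tau(p)$, have empty intersection. By Helly's theorem, so do at most $k+1$ of them. These must include $L$, since the others all contain $p$. Take the at most $k$ remaining indices, and enlarge them to a $k$-element subset of $\tau(p)$.

**Counting.** Suppose $p$ and $q$ are listed and $B(p)\subseteq B(q)$. If the inclusion were strict, then $|B(p)|<k$, so $\tau(p)=B(p)\subsetneq\tau(q)$, contrary to the first fact. So the sets are equal, and $p=q$ because both are the least point of $K_{B(p)}$. The sets $B(p)$ are thus distinct and form an antichain. The LYM inequality bounds their number by $\beta(k,d)$, proving part 1.

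**Several decisions per agent.** For part 2, take an experiment with free set $S$. Consider the pairs $(T,m)$ such that $T\supseteq S$ and $m$ is a $T$-equilibrium agreeing with the fixed mechanisms. Maximise $|T|$, and then take the least $m$. This witness is an equilibrium of the experiment. As before, let $F_D(m_{-D})$ list the rules $m_D$ for which $m$ is the witness of an experiment with $D$ free.

Take two entries of one list, with chosen pairs $(T,m)$ and $(T',m')$, and suppose $T\subseteq T'$. The settings differ at most at $D$, which is free in both experiments. So $(T',m')$ is a candidate in the first experiment, which gives $T=T'$ and $m\le m'$. Then $(T,m)$ is a candidate in the second, so $m=m'$.

Distinct entries therefore give an antichain of sets $T\setminus\{D\}$ among the other $n-1$ decisions. The LYM inequality gives the bound. ∎

By Theorem 1, both bounds are attained in normal form. The first is exact more widely.

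**Corollary 1.** *Consider a wide simultaneous game graph with one decision per agent and a symmetric relevance graph. The minimum of $|H_D|$ over rational models is $\beta(k_D,d_D)$, and one model attains all these minima. In particular, a rational mechanised SCM exists if and only if every decision relies on at most one other decision.*

*Proof.* Theorem 2 gives the upper bound. By symmetry, $d_D$ is the number of neighbours of $D$, and $\beta(k_D,d_D)=1$ exactly when $d_D\le1$.

If $d_D\ge2$, fix all decisions except $D$ and its neighbours $E_j$. For each $j$, the owners of $D$ and $E_j$ each have a utility descending from both decisions. Use Lemma 1 to place the terms $\pm\phi_j$ and the penalties on these utilities. The unperturbed construction of Theorem 1 then applies. ∎

### 3.4 When Discovery Can Succeed

We next ask whether the discovery procedure gives the right answer on the rational models that do exist.

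Say that the children of $V$ are *cut* if each of their mechanisms ignores all its parents. Say that $f_D$ *responds* to $\tilde W$ on a set of inputs if two inputs in the set differ only in $m_W$ and give different outputs. In particular, hidden state is held fixed.

Following Algorithm 1 of Kenton et al., the edge $\tilde W\to\tilde D$ is *terminal* if both of these hold:

- $f_D$ responds to $\tilde W$ on the inputs where the children of $W$ are cut;
- $f_D$ does not respond to $\tilde W$ on the inputs where the children of $D$ are cut.

Their Algorithm 2 reads tails of terminal edges as utilities, heads as decisions, and connected components as agents. Discovery *succeeds* if this recovers the true node types and the true grouping into agents.

We use the following conditions.

- A game graph has *connected agents* if each agent's decisions and utilities form a connected bipartite graph with at least one edge, where a decision is joined to the utilities that descend from it. This follows from their Assumption 1.
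- A mechanised SCM is *ordered* if each $f_D$ returns the first best response in a fixed order of rules. This is their Assumption 3.
- A model is *steady* if each $f_D$ is constant on the inputs where the children of $D$ are cut.

Ordered models are steady, since every rule is optimal when a decision has no effect. On simultaneous graphs, the model of Theorem 2(1) is also steady. When the children of $D$ are cut, $K$ contains all rules and $\tau$ is constant, so the list holds only the least rule.

Finally, the *agent graph* has an edge $A\to B$ between distinct agents if some decision of $A$ is an ancestor of some utility of $B$.

**Theorem 3 (Scope of agent discovery).** *For a wide simultaneous game graph with connected agents, the following are equivalent:*

- *(a) the agent graph is acyclic;*
- *(b) there is a rational, ordered mechanised SCM;*
- *(c) discovery succeeds on some rational, steady model with countable hidden state sets.*

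*If (a) fails, every rational, steady model with countable hidden state sets has a terminal edge from one agent's utility to another agent's decision.*

*Proof.*

**(a) implies (b).** Order each decision's rules with the pure actions first, and let $f_D$ return the first best response. Given an experiment, visit the agents in topological order. An agent's payoff depends only on its own rules, on earlier agents' rules and on the fixed mechanisms. Give its free decisions the lexicographically first pure joint action that maximises this payoff.

The result is an equilibrium. Each free action is also the first best response, since an earlier one would give an earlier joint maximiser. So the result is a solution.

**(b) implies (c).** An ordered model is steady. Suppose $W$ is not a utility of $D$'s owner and its children are cut. Then $m_W$ does not affect that owner's payoff, so $f_D$ does not respond to it. Hence every terminal edge runs from a utility to a decision of the same agent.

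Conversely, let $U\in\mathbf U^D$. In Lemma 1, let $g_U$ reward one action of $D$, and let all other $g$ be zero. Then cut the children of $U$. The distribution of $U$ is unaffected, and every other utility still has constant mean. The rewarded action is the unique best response, and changing which action is rewarded changes only $m_U$. By steadiness, $\tilde U\to\tilde D$ is terminal. Since agents are connected, discovery succeeds.

**(c) implies (a).** It is enough to prove the last sentence of the theorem. Take a cycle $A_1\to\dots\to A_n\to A_1$ of distinct agents. Choose a decision $D_i$ and a utility $U_i$ of each $A_i$ so that $D_{i-1}$ is an ancestor of $U_i$, with indices modulo $n$. Rotate the indices so that no $U_i$ descends from $U_1$.

Since agents are connected, each $A_i$ has a chain of distinct decisions that starts at an ancestor $C_i$ of $U_i$ and ends at $D_i$. Consecutive decisions in the chain have a common descendant among $A_i$'s utilities. The chain may be the single decision $C_i=D_i$. Fix all decisions outside the chains, and label two actions of each remaining decision 0 and 1.

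For $t\in(0,1)$, use Lemma 1 to place the following terms:

$$\mathbf 1[C_1=1]\,\big(t-\mathbf 1[D_n=1]\big)\ \text{ on }U_1,\qquad \mathbf 1[C_i=1]\,\big(\mathbf 1[D_{i-1}=1]-\tfrac12\big)\ \text{ on }U_i\ \ (i\ge2).$$

Subtract 2 from $U_i$ if $C_i$ plays an unlabelled action. For each consecutive pair in a chain, subtract 2 from their common utility unless both play 0 or both play 1.

An agent earns 0 if its whole chain plays 0, and less than 0 whenever it pays a penalty. So in equilibrium each chain plays all 0s or all 1s with probability one. Let $q_i=\Pr(D_i=1)$. Playing all 1s earns $t-q_n$ for $A_1$, and $q_{i-1}-\frac12$ for the other agents.

If some $q_i$ were 0 or 1, the next agent would have a strict preference, and so on around the cycle. This would give both $q_1=\dots=q_n\in\{0,1\}$ and $q_1=1-q_n$, which is impossible. So every $q_i$ lies in $(0,1)$. There are now two cases.

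*Some chain has at least two decisions.* These decisions randomise independently, so they cannot mix while always agreeing. The experiment has no equilibrium. No rational model exists, and there is nothing to prove.

*Every chain is a single decision.* All agents must be indifferent, so the unique equilibrium is

$$q_n=t,\qquad q_1=\dots=q_{n-1}=\tfrac12.$$

All nonzero terms lie on $U_1,\dots,U_n$, and none of these descends from $U_1$. We may therefore cut the children of $U_1$, in the same way for every $t$, without changing the equilibrium.

Let $m^t$ be the resulting equilibrium setting. As $t$ varies, $m^t_{-D_n}$ changes only at $U_1$. Rationality gives, for each $t$, a hidden state $h_t$ such that $f_{D_n}(m^t_{-D_n},h_t)$ plays 1 with probability $t$. There are only countably many states, so $h_t=h_{t'}$ for some $t\ne t'$.

Thus $f_{D_n}$ responds to $\tilde U_1$ with the children of $U_1$ cut. By steadiness, $\tilde U_1\to\tilde D_n$ is terminal, and it joins two different agents. ∎

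## 4. Examples

### 4.1 Two Opponents or One Team

Could a better algorithm recover the agents from the same edge-labelled graph? Take two parentless decisions and two childless utilities, each with both decisions as parents. Consider three ways to assign ownership: one agent owns everything, or two agents each own a decision and a utility, in either pairing.

**Corollary 2.** *Each of these three game graphs has a rational, steady mechanised SCM, and all such models have the same edge-labelled graph. No function of that graph can tell the three games apart.*

*Proof.* Existence follows from Theorem 3 for the single agent, and from Theorem 2 otherwise.

The edge from a utility to its owner's decision is terminal by the unique-best-response argument in Theorem 3. With two agents, the edge to the opponent's decision is also terminal, because either utility can serve as $U_1$ in that proof. So all four edges from utilities to decisions are terminal.

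Both edges between the decision mechanisms are present, since a reward for matching makes one decision copy the other. Neither is terminal, because the decisions have the same children and the model is steady. Utility mechanisms have no incoming edges. ∎

For normal-form graphs and steady mechanised SCMs, the picture is now complete. With one agent, discovery succeeds. With two, rational models exist, but their graphs do not show who owns what. With three or more, no rational model exists.

### 4.2 Actor–Critic

In the actor–critic graph of Kenton et al., the actor has decision $D_a$ and utility $Y$, and the critic has decision $D_c$ and utility $W$. Both decisions are parents of $Y$, and $Y$ is a parent of $W$. The actor also influences $W$ through a state and a reward.

The agent graph is a cycle. With wide domains, Theorem 3 shows that no rational mechanised SCM is ordered. So the hypotheses of their correctness theorem cannot all hold on this graph once all stochastic mechanisms are allowed.

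A rational, steady mechanised SCM does exist, by Theorem 2. In every such model, the edges $\tilde Y\to\tilde D_a$, $\tilde W\to\tilde D_c$ and $\tilde W\to\tilde D_a$ are terminal. Discovery therefore reports the actor and the critic as one agent.

### 4.3 Breaking Assumptions

**Approximate rationality.** Exactness matters. In normal form, logit responses are continuous, so Brouwer's theorem gives every experiment a solution. At low temperature this solution is an $\varepsilon$-equilibrium, and no hidden state is used.

In the mouse example, this escape depends on tiny probabilities. Sedate the right cat, and let the left cat stay awake with probability $y$. In an $\varepsilon$-equilibrium, the mouse's condition gives $py\le\varepsilon$ and the cat's gives $(1-3p)y\le\varepsilon$. Hence $y\le4\varepsilon$.

Now suppose that every positive probability in an available rule is at least $\delta$, as holds for some $\delta>0$ whenever mechanism domains are finite. For $\varepsilon<\delta/4$ we get $y=0$, and then $p\le(1+\varepsilon)/3<1/2$. The symmetric experiment gives $p>1/2$, so the contradiction returns.

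**Uncountable state.** A decision with uncountably many hidden states can store its own rule. It can keep that rule when it is optimal, and otherwise switch to the first pure best response. In a simultaneous game, every equilibrium is then a solution, and no terminal edge joins different agents. This amounts to allowing a self-loop.

**Observations.** Theorem 3 does not extend unchanged to sequential games. Consider cheap talk, $X\to D_1\to D_2$, with two agents whose utilities each have parents $X$ and $D_2$. The agent graph is cyclic.

Order the rules with constant pure rules first and the other pure rules next. If the sender uses its first constant rule, the receiver's first best response is constant. The sender is then indifferent, and keeps its first rule. Experiments with at most one free decision are immediate, so this ordered SCM is rational.

## 5. Discussion

### 5.1 Modelling Advice

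The obstruction can arise from ordinary learning. With only labelled actions, the unperturbed game of Theorem 1 is a zero-sum game between $D$ and the other players taken together, and those players' regrets add. The empirical frequencies of no-regret learners therefore converge to the unique equilibrium of each experiment (Freund and Schapire, 1999). If mechanisms are measured by long-run frequencies, such learners produce data that no mechanised SCM fits.

One can still run leave-one-out experiments on these learners, and the resulting graph may attribute utilities correctly. What fails is the reading of that graph as a system of equations that predicts other experiments. A modeller who needs those predictions should use relations or self-loops, or record which agents are free to adapt.

### 5.2 Relationship to the Game Theory Literature

Peleg and Tijs (1996) characterise Nash equilibrium through consistency when some players' strategies are fixed. Norde et al. (1996) show that no proper refinement of it is nonempty, consistent and rational in one-person games. Their reduced games forget the payoffs of the fixed players. Our equations may read those payoffs and need not select a unique solution, so our impossibility does not follow from theirs.

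Several ingredients of our proofs are borrowed. It is classical that a player's equilibrium mixture is set by the opponents' payoffs. The cycle game in Theorem 3 is a version of the one used by Jordan (1993) and by Hart and Mas-Colell (2003) to study learning dynamics. Non-existence of equilibrium when an agent cannot correlate its decisions appears in Wichardt (2008) and Fox et al. (2023). Combining lexicographic minima with Helly's theorem is a standard device in discrete geometry (Matoušek, 2002, Chapter 8).

## 6. Conclusion

Exact equilibrium play under all mechanism interventions cannot, in general, be written as one equation per mechanism without self-loops. In normal-form and undirected graphical games, the missing information is exactly $\beta(k_D,d_D)$ states per decision. For wide simultaneous games with connected agents, no steady model with countable state lets the terminal-edge procedure go beyond acyclic influence between agents.

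We have not determined the exact state count for each asymmetric relevance graph, or the analogue of Theorem 3 for games with observations.
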